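\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bias}{\mathsf{B}}
\newcommand{\var}{\mathsf{V}}
\newcommand{\priv}{\mathrm{priv}}
\newcommand{\post}{\mathrm{post}}

\title{Differentially Private Federated Learning with Optimal Smoothing:\\ The Price of Post-Processing Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

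\begin{document}
\maketitle

\begin{abstract}
Private federated learning adds isotropic Gaussian noise to the aggregated gradient. When this gradient is known to be smooth or sparse, the server can denoise it at no cost in privacy. We ask how much this can achieve, and whether an algorithm with access to the raw data could achieve more. We answer both questions for every compact convex model set $\W$ and every symmetric convex class $\K$ of aggregated gradients, under $\ell_2$-bounded client gradients and $\rho$-zero-concentrated differential privacy (zCDP) with $\rho\le1$. The answer is one geometric quantity $\Psi$: the largest expected width of $\W$ along a subgaussian vector that stays in $\K$. A server that only post-processes the noisy aggregates reaches excess risk $40\Psi$ on all convex losses. With $N$ clients and $n=N\sqrt\rho$, every $\rho$-zCDP algorithm has excess risk $\Omega(\Psi/\log(2+n))$, even on linear losses. The logarithm cannot be removed. There are classes on which every post-processing scheme loses a factor $\Omega(\log n)$ for linear losses, and a factor $\Omega(\log n/\log\log n)$ for convex losses. The lower bound comes from repeatedly replacing a prior by its conditional mean given the algorithm's own output.
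\end{abstract}

\section{Introduction}

In federated learning, a server trains a model from updates computed by many clients. The usual way to obtain user-level differential privacy (DP) is to bound the $\ell_2$ norm of each update and add isotropic Gaussian noise to the aggregate \cite{mcmahan}. In high dimension this noise is the main limit on accuracy.

Liang, Wang, Gu, Osher and Yao \cite{liang} observed that the aggregate is far from arbitrary: in their experiments its Fourier coefficients decay polynomially. Their algorithm, DP-Fed-LS, applies Laplacian smoothing to the aggregate \emph{after} the noise has been added. This design leaves the clients and the privacy analysis unchanged, and the privacy guarantee survives even if the assumed structure is absent.

Two questions remain. First, what accuracy does a given structure make possible? The convergence bounds of \cite{liang} do not use the observed decay. Second, is it right to add the noise first? A curator who sees every client's loss could use the structure before randomizing, with a mechanism designed for it, and might do much better.

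We answer both questions for arbitrary symmetric convex structure. Let $\W$ be the set of models and let $\K$ be a symmetric convex set that contains the aggregated gradients. The set $\K$ may express Fourier decay, sparsity, bounded variation or low nuclear norm. Individual gradients are only assumed to have norm at most $L$. For $N$ clients and privacy budget $\rho$, put $n=N\sqrt\rho$ and $s=\sqrt2L/n$, and define
\[
\Psi=\sup\Big\{\E\max_{w,w'\in\W}\ip{X}{w-w'}\;:\;X\in\K\text{ almost surely},\ X\text{ is $s$-subgaussian}\Big\}.
\]
Our contributions are the following.
\begin{itemize}
\item \textbf{An algorithm for every pair $(\K,\W)$.} A server that sees only the usual noisy aggregates attains excess risk $40\Psi$ on convex losses in $\lceil n^2\rceil$ rounds (Theorem~\ref{thm:upper}).
\item \textbf{A lower bound for every private algorithm.} For $\rho\le1$, every $\rho$-zCDP algorithm has excess risk at least $c\Psi/\log(2+\min\{n,d\})$, where $d$ is the dimension (Theorem~\ref{thm:lower}). Thus $\Psi$ is the minimax rate, and post-processing is optimal, up to one logarithm.
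\item \textbf{An equivalence of three problems.} Private convex optimization, private linear optimization, and denoising one vector of $\K$ in the norm dual to $\W-\W$ have the same rate up to this logarithm (Corollary~\ref{cor:equiv}).
\item \textbf{The logarithm is necessary.} The worst-case price of adding the noise first is $\Theta(\log n)$ for linear losses and for estimating the aggregate. For convex losses it lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$ (Theorem~\ref{thm:price}).
\end{itemize}
Table~\ref{tbl} compares these results with earlier ones.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Excess empirical risk for convex losses. The first four rows concern $(\varepsilon,\delta)$-DP, with $n$ read as $\varepsilon N/\sqrt{\log(1/\delta)}$ and logarithms omitted. $D$ bounds the distance to a minimizer. In the fourth row only the privacy term is shown, and $d_\sigma,D_\sigma$ are as in \cite{liang}.}
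\label{tbl}
\begin{tabular}{llll}
\hline
Reference & Model set & Assumption on the aggregate & Result\\
\hline
\cite{bst} & Euclidean ball & none & $\Theta(LD\min\{1,\sqrt d/n\})$\\
\cite{ttz} & convex set & none & upper bounds by Gaussian width\\
\cite{li} & $\R^d$ & decay $k^{-\beta}$, $\beta>1/2$ & $O(LD\,n^{-2\beta/(2\beta+1)})$\\
\cite{liang} & $\R^d$ & none & $O(L\sqrt{d_\sigma D_\sigma}/n)$\\
This paper (zCDP) & any compact convex set & any symmetric convex class & between $c\Psi/\log(2+n)$ and $40\Psi$\\
\hline
\end{tabular}
\end{table}

\section{Background and Related Works}

\textit{Denoising Private Gradients.} Balle and Wang \cite{balle} denoise a single release of the Gaussian mechanism. Laplacian smoothing was applied to private SGD in \cite{lssgd} and to federated learning in \cite{liang}. Filters across iterations are studied in \cite{doppler}. These works analyze particular filters and do not compare them with all private algorithms.

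\textit{Geometry in Private Optimization.} Bassily, Smith and Thakurta \cite{bst} found the optimal rate on the Euclidean ball. Talwar, Thakurta and Zhang \cite{ttz} gave upper bounds in terms of the Gaussian width of the model set. The closest work on structured aggregates is that of Li et al.\ \cite{li}, who bound the risk of unconstrained DP-SGD when the aggregated gradient decays along a family of subspaces. Ghazi et al.\ \cite{ghazi} obtain nearly optimal rates when each individual gradient is sparse. We know of no earlier characterization for arbitrary pairs $(\K,\W)$.

\textit{Optimality of Noise Addition.} For one count query, geometric noise followed by post-processing is optimal for every prior \cite{grs}. This fails for sums and histograms \cite{bn}. For linear queries with Euclidean error, Gaussian noise combined with projections is nearly optimal in various regimes \cite{ntz,bbns}. Other optimality results restrict the competitor to be unbiased \cite{nt} or to add noise \cite{wei}. Our competitor is unrestricted, and the task is optimization in an arbitrary geometry.

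\textit{Gaussian Denoising and Subgaussian Vectors.} If $X$ is restricted to two opposite values, $\Psi$ is essentially the modulus of continuity of Donoho and Liu \cite{dl}. Minimax denoising rates are known for convex sets under Euclidean loss \cite{neykov}, and up to logarithms for a large family of quadratically described sets and norms \cite{jn}. Our duality argument is a finite form of Strassen's theorem \cite{strassen}; see \cite{vh} for the connection between subgaussian vectors and the convex order. Our update rule follows the random-playout method of \cite{rss} and the smoothing analysis of \cite{alst}. The lower bound uses group privacy as in \cite{bs} and the information inequality of \cite{rz,xr}, in the vector form of \cite[Lemma 1]{kc}. Its new ingredient is the iteration in Appendix~\ref{app:lower}.

\section{Differentially Private Federated Learning with Optimal Smoothing}

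Let $\W\subset\R^d$ be nonempty, compact and convex. We consider
\[
\min_{w\in\W}f(w):=\frac1N\sum_{j=1}^Nf_j(w),
\]
where $f_j$ is the loss of client $j$. We write $h_C(y)=\max_{x\in C}\ip xy$ for the support function of a compact set $C$, and
\[
\|g\|_\W=h_\W(g)+h_\W(-g)=\max_{w,w'\in\W}\ip g{w-w'}.
\]
The letters $Z,Z^1,Z^2,\dots$ denote independent standard Gaussian vectors. The constants $c,C>0$ are universal. All algorithms are measurable, and ties in a convex problem are broken by least Euclidean norm.

\begin{assumption}[Clients]\label{as:clients}
Each $f_j$ is convex on $\W$ and comes with a measurable choice of subgradients satisfying $\|\nabla f_j(w)\|_2\le L$.
\end{assumption}

\begin{assumption}[Structured aggregate]\label{as:structure}
A compact convex set $\K=-\K$ in the Euclidean ball of radius $L$ is known, and $\nabla f(w):=\frac1N\sum_j\nabla f_j(w)\in\K$ for all $w\in\W$.
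\end{assumption}

Privacy must hold under Assumption~\ref{as:clients} alone. Accuracy is required only when both assumptions hold. Given a privacy budget $\rho>0$, we set
\begin{equation}\label{eq:s}
n=N\sqrt\rho,\qquad s=\sqrt2\,L/n.
\end{equation}
A \emph{post-processing scheme} is any randomized server of the following form. For some $T$, it chooses $w^1,\dots,w^T\in\W$ adaptively and receives $\nabla f(w^t)+\nu Z^t$, where $\nu=s\sqrt T$. Its output is computed from these messages.

\subsection{Smoothing seminorms}

We describe a smoother by a seminorm $\|\cdot\|_\star$ on $\R^d$. It should be small on the noise, and should nearly dominate $\|\cdot\|_\W$ on $\K$. Accordingly, its \emph{variance} and \emph{bias} are
\[
\var=\E\|sZ\|_\star,\qquad \bias=\max_{g\in\K}\big(\|g\|_\W-\|g\|_\star\big)\ge0 .
\]
For example, let $\mathbf A_\sigma=\mathbf I+\sigma\mathbf L$, where $\mathbf L$ is the Laplacian of the cycle on $d$ vertices. Laplacian smoothing corresponds to $\|y\|_\star=\|\mathbf A_\sigma^{-1}y\|_\W$. In this case
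\begin{equation}\label{eq:ls}
\var=\E\|\mathbf A_\sigma^{-1}sZ\|_\W,\qquad \bias\le\max_{g\in\K}\|(\mathbf I-\mathbf A_\sigma^{-1})g\|_\W ,
\end{equation}
which parallels Proposition 1 of \cite{liang}.

Fix $w^0\in\W$. The server works in the surrogate set
\begin{equation}\label{eq:V}
\V=\Big\{v:\ \ip vy\le\|y\|_\star\text{ for all }y,\quad \min_{w\in\W}h_\K(w^0+v-w)\le\bias\Big\},
\end{equation}
which is compact and convex and contains $0$. In each round of Algorithm~\ref{alg}, the server computes the expected best point of $\V$ under the hypothesis that all remaining messages are pure noise. It then maps this point back to $\W$.

\begin{algorithm}[ht]
\caption{Private federated learning with a smoothing seminorm}\label{alg}
\begin{algorithmic}
\STATE \textit{parameters:} number of rounds $T$, noise level $\nu=s\sqrt T$, surrogate set $\V$ from \eqref{eq:V}
\STATE \textbf{function} \textsc{ClientUpdate}$(j,w)$: return $\nabla f_j(w)$
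\STATE \textbf{Server executes:} $y^0\leftarrow0$
\FOR{$t=1$ \textbf{to} $T$}
\STATE $v^t\leftarrow\E_Z\Big[\arg\max_{v\in\V}\big\langle v,\ y^{t-1}+\nu\sqrt{T-t+1}\,Z\big\rangle\Big]$
\STATE $w^t\leftarrow\arg\min_{w\in\W}h_\K(w^0+v^t-w)$
\STATE $y^t\leftarrow y^{t-1}-\big(\frac1N\sum_j\textsc{ClientUpdate}(j,w^t)+\nu Z^t\big)$
\ENDFOR
\STATE Output $\bar w^T=\frac1T\sum_{t=1}^Tw^t$
\end{algorithmic}
\end{algorithm}

\subsection{Subgaussian width of the aggregated gradients}

A random vector $X$ is \emph{$s$-subgaussian} if $\E e^{\ip vX}\le e^{s^2\|v\|_2^2/2}$ for all $v$. This implies $\E X=0$ and $\E\ip vX^2\le s^2\|v\|_2^2$.

\begin{definition}[Subgaussian width]
$\Psi=\Psi(\K,\W,s)$ is the supremum of $\E\|X\|_\W$ over all $s$-subgaussian random vectors $X$ with values in $\K$.
\end{definition}

\begin{proposition}[Bias-variance decomposition]\label{prop:bv}
For every $\K$, $\W$ and $s>0$, there is a seminorm with $\var\le16\Psi$ and $\bias\le4\Psi$.
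\end{proposition}

The proof is in Appendix~\ref{app:bv}. The seminorm does not depend on the data. No seminorm is substantially better: the subgaussian comparison theorem \cite[Theorem 1.1]{vh} gives $\E\|X\|_\star\le C\var$ for every $s$-subgaussian $X$, and hence $\Psi\le\bias+C\var$. Our proofs do not use this converse.

\section{Differential Privacy Bounds}

Two datasets are adjacent if one is obtained from the other by replacing one client.

\begin{definition}[$\rho$-zCDP \cite{bs}]
A mechanism $\M$ is $\rho$-zCDP if the R\'enyi divergences satisfy $D_\alpha(\M(D)\|\M(D'))\le\alpha\rho$ for all $\alpha>1$ and all adjacent $D,D'$.
\end{definition}

\begin{lemma}[Bun and Steinke \cite{bs}]\label{lem:bs}
(i) Adding $\mathcal N(0,\nu^2\mathbf I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\nu^2)$-zCDP. (ii) Budgets add under adaptive composition and are preserved by post-processing. (iii) If $\M$ is $\rho$-zCDP and $D,D'$ differ in at most $k$ clients, then $\KL(\M(D)\|\M(D'))\le\rho k^2$. (iv) $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
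\end{lemma}

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
Under Assumption~\ref{as:clients}, every post-processing scheme is $\rho$-zCDP. In particular, Algorithm~\ref{alg} is $\rho$-zCDP.
\end{theorem}

\begin{proof}
Given the earlier messages, the aggregate has sensitivity $2L/N$. By \eqref{eq:s}, each round costs $2L^2/(N^2s^2T)=\rho/T$.
\end{proof}

\section{Convergence with Differential Privacy Guarantee}

\begin{theorem}[Convergence guarantee]\label{thm:upper}
Under Assumptions~\ref{as:clients} and~\ref{as:structure}, Algorithm~\ref{alg} satisfies
\[
\E f(\bar w^T)-\min_\W f\le2\bias+\Big(1+\frac{n^2}T\Big)\var .
\]
Moreover, for $g\in\K$, the estimate $\hat g=\arg\min_{g'\in\K}\|g+sZ-g'\|_\star$ satisfies $\E\|\hat g-g\|_\W\le2\bias+2\var$. With the seminorm of Proposition~\ref{prop:bv} and $T\ge n^2$, both errors are at most $40\Psi$.
\end{theorem}

The next theorem applies to any private algorithm. The algorithm may know $\K$, read every client's loss, and use unlimited computation.

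\begin{theorem}[Lower bound for all private algorithms]\label{thm:lower}
Let $\rho\le1$, and let $\M$ be a $\rho$-zCDP algorithm with output in $\W$. Suppose its expected excess risk is at most $\Er$ on every dataset of linear losses that satisfies Assumptions~\ref{as:clients} and~\ref{as:structure}. Then
\[
\Er\ge\frac{c\,\Psi}{\log(2+\min\{n,d\})}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. A prior $X$ that nearly attains $\Psi$ need not itself be hard for $\M$, so the lower bound proceeds indirectly. We run $\M$ on data drawn from $X/4$ and replace $X$ by its conditional mean given the output. The new vector is still subgaussian and still lies in $\K$. Accuracy shows that its expected width has dropped by only $O(\Er)$. Privacy shows that its second moment has halved, up to an additive $O(s^2)$. After logarithmically many steps it is as small as the noise, and a two-point bound applies.

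To state the consequences, consider three problems under Assumptions~\ref{as:clients} and~\ref{as:structure}:
\begin{itemize}
\item \textbf{cvx:} minimize $f$ over $\W$, with error the expected excess risk;
\item \textbf{lin:} the same problem when every $f_j$ is linear;
\item \textbf{est:} estimate $\nabla f$ when every $f_j$ is linear, with error $\E\|\hat g-\nabla f\|_\W$.
\end{itemize}
For each problem P, let $R^{\rm P}_\priv$ be the minimax error of $\rho$-zCDP algorithms, and $R^{\rm P}_\post$ that of post-processing schemes. With linear losses, the mean of the $T$ messages is a sufficient statistic and has the law of $\nabla f+sZ$. Thus $R^{\rm est}_\post$ is the minimax risk of Gaussian denoising over $\K$.

\begin{corollary}[Minimax rates]\label{cor:equiv}
If $\rho\le1$, then for each ${\rm P}\in\{{\rm cvx},{\rm lin},{\rm est}\}$,
\[
\frac{c\,\Psi}{\log(2+\min\{n,d\})}\le R^{\rm P}_\priv\le R^{\rm P}_\post\le40\Psi .
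\]
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:privacy}--\ref{thm:lower}. For the lower bound, lin is a special case of cvx. It also reduces to est, because a minimizer of $\ip{\hat g}{\cdot}$ over $\W$ has excess risk at most $\|\hat g-\nabla f\|_\W$.
\end{proof}

\section{Examples}

\subsection{Polynomial decay in the Fourier basis}

Let $\phi_1,\dots,\phi_d$ be the real Fourier basis of the cycle, ordered by frequency, and let $P_k$ be the projection onto its first $k$ vectors. We model the decay reported in \cite{liang} by
\[
\K_\beta=\big\{g:\ \|g\|_2\le L,\ \ \|g-P_kg\|_2\le Lk^{-\beta}\text{ for }1\le k\le d\big\},\qquad\beta>0 .
\]

\begin{corollary}[Fourier decay]\label{cor:fourier}
Let $n\ge2$ and $\K=\K_\beta$. The following hold with implicit constants depending only on $\beta$.
\begin{itemize}
\item[(a)] If $\W$ is the unit $\ell_p$ ball with $2\le p\le\infty$, and $d\ge n^{2/(2\beta+1)}$, then $\Psi\asymp L\,d^{1/2-1/p}\,n^{-2\beta/(2\beta+1)}$. If also $\beta<2$, the Laplacian seminorm with $\sigma\asymp d^2n^{-4/(2\beta+1)}$ has $\bias+\var\lesssim\Psi$.
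\item[(b)] If $\W$ is the unit $\ell_1$ ball, $\beta>1/2$ and $d\ge n^{1/\beta}$, then $r\lesssim\Psi\lesssim r\sqrt{\log(2d)}$, where $r=L\,d^{-1/2}n^{-1+1/(2\beta)}$.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:fourier}. So in case (a) with $\beta<2$ and $\rho\le1$, Algorithm~\ref{alg} with the Laplacian seminorm is within one logarithm of every zCDP algorithm.

\subsection{A class on which post-processing loses a logarithm}

\begin{theorem}[The price of post-processing]\label{thm:price}
Let $n\ge32$ and $J=\lfloor\log_4(n/2)\rfloor$. There are $d$, $\K$ and $\W$ such that
\[
\min_{\rm P}R^{\rm P}_\post\ge(J-1)s,\qquad R^{\rm lin}_\priv\le R^{\rm est}_\priv\le18s,\qquad R^{\rm cvx}_\priv\le(12+\log_2J)s .
\]
\end{theorem}

The proof is in Appendix~\ref{app:price}. Together with Corollary~\ref{cor:equiv}, it shows that for $\rho\le1$ and $n\ge32$,
\[
\sup_{\K,\W}\frac{R^{\rm lin}_\post}{R^{\rm lin}_\priv}\asymp\sup_{\K,\W}\frac{R^{\rm est}_\post}{R^{\rm est}_\priv}\asymp\log n,
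\qquad
\frac{\log n}{\log\log n}\lesssim\sup_{\K,\W}\frac{R^{\rm cvx}_\post}{R^{\rm cvx}_\priv}\lesssim\log n ,
\]
where the suprema run over all dimensions and all pairs with $\Psi>0$.

\begin{remark}
The better algorithm in Theorem~\ref{thm:price} also uses only aggregated gradients and Gaussian noise. It differs in applying a nonlinear map \emph{before} the noise. Hence the loss is due to the order of the two operations.
\end{remark}

\section{Conclusion}

For every compact convex model set and every symmetric convex class of aggregated gradients, the subgaussian width determines the zCDP minimax rate up to one logarithm. A server that only post-processes isotropic Gaussian noise attains this rate, and a logarithmic loss is unavoidable for such servers.

The results have several limits. They concern empirical risk and a known class $\K$. The lower bound holds for zCDP, and we do not claim it for all $(\varepsilon,\delta)$-DP algorithms. We do not show that the optimal seminorm or Algorithm~\ref{alg} is efficiently computable in general. The example of Theorem~\ref{thm:price} has dimension exponential in $n^2$. Finally, for nonlinear convex losses a factor $\log\log n$ separates our two bounds on the price.

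\appendix

\section{Proof of Proposition~\ref{prop:bv}}\label{app:bv}

We first record a simple bound. If $q$ is a seminorm and $\ip v\cdot\le q$, then $q(Z)\ge|\ip vZ|$. Hence
\begin{equation}\label{eq:radius}
\|v\|_2\le\sqrt{\pi/2}\;\E q(Z).
\end{equation}
In particular, $q$ is Lipschitz with constant $\sqrt{\pi/2}\,\E q(Z)$.

If $g\in\K$ and $\|g\|_2\le s$, then $g$ multiplied by a uniform random sign is $s$-subgaussian. So if $\Psi=0$, then $\|\cdot\|_\W$ vanishes on $\K$ and the zero seminorm works. Assume $\Psi>0$, and set
\[
b=4\Psi,\qquad A=\{g\in\K:\|g\|_\W=b\}.
\]
If $A$ is empty, then $\|g\|_\W<b$ on $\K$ and the zero seminorm works again. Otherwise, let $\Gamma$ consist of $0$ and a finite symmetric Euclidean $(s/6)$-net of $A$ contained in $A$.

\textit{Step 1: a convex majorant with small Gaussian mean.} For $u=(u_g)_{g\in\Gamma}\in(\R^d)^\Gamma$, define
\[
\varphi_u(y)=\max_{g\in\Gamma}\big\{\|g\|_\W+\ip{u_g}{y-g}\big\}.
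\]
This function is convex, and $\varphi_u(g)\ge\|g\|_\W$ for $g\in\Gamma$. Let $\mathcal P$ be the set of measurable maps $p$ from $\R^d$ to the probability vectors on $\Gamma$. It is a convex, weakly compact subset of $L^2$ of the Gaussian measure. We have
\[
\E\varphi_u(sZ)=\max_{p\in\mathcal P}\Lambda(u,p),\qquad
\Lambda(u,p)=\sum_{g\in\Gamma}\E\Big[p_g(Z)\big(\|g\|_\W+\ip{u_g}{sZ-g}\big)\Big].
\]
The function $\Lambda$ is affine and continuous in $u$, and affine and weakly continuous in $p$. Since $\mathcal P$ is compact, Sion's minimax theorem \cite{sion} gives
\[
\inf_u\E\varphi_u(sZ)=\sup_{p\in\mathcal P}\inf_u\Lambda(u,p).
\]
The inner infimum is $-\infty$ unless $\E[p_g(Z)(sZ-g)]=0$ for every $g\in\Gamma$. In that case, draw $X\in\Gamma$ from $p(Z)$. Then $X=\E[sZ\mid X]$, so $X$ is $s$-subgaussian by Jensen's inequality, and $\Lambda(u,p)=\E\|X\|_\W\le\Psi$. Therefore some $u$ satisfies $\E\varphi_u(sZ)\le2\Psi=b/2$.

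Put $\varphi(y)=\frac12(\varphi_u(y)+\varphi_u(-y))$. This function is even and convex, so it is minimized at $0$. Consequently,
\[
0\le\varphi(0)\le\varphi(y)\text{ for all }y,\qquad\varphi(0)\le\E\varphi(sZ)\le b/2,\qquad\varphi\ge b\text{ on }\Gamma\setminus\{0\}.
\]

\textit{Step 2: passing to a seminorm.} Let $q$ be the gauge of the symmetric convex set $\{\varphi\le b\}$, which contains $0$ in its interior. If $\varphi(y)>b$ and $t=b/(2\varphi(y))$, then $\varphi(ty)\le(1-t)\varphi(0)+t\varphi(y)\le b$. Thus $q(y)\le1+2\varphi(y)/b$ for every $y$, and $\E q(sZ)\le2$.

If $q(g)<1$, then $g=tz$ with $0\le t<1$ and $\varphi(z)\le b$, so $\varphi(g)\le(1-t)b/2+tb<b$. Hence $q\ge1$ on $\Gamma\setminus\{0\}$. By \eqref{eq:radius}, $q$ is $(3/s)$-Lipschitz, and so $q\ge1/2$ on $A$.

Set $\|\cdot\|_\star=2bq$. Then $\var\le4b=16\Psi$. If $g\in\K$ and $\|g\|_\W\ge b$, then $bg/\|g\|_\W\in A$, and homogeneity gives $\|g\|_\star\ge\|g\|_\W$. For the other $g\in\K$ we have $\|g\|_\W-\|g\|_\star<b$. Thus $\bias\le4\Psi$. \qed

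\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}[Regret from noisy sums]\label{lem:regret}
Let $\V$ be a compact convex set in the Euclidean ball of radius $R$, and let $\nu=s'\sqrt T$ with $s'>0$. Let $y^0=0$ and $y^t=y^{t-1}-g^t-\nu Z^t$, where $\|g^t\|_2\le L$ and $g^t$ is determined by the history before $Z^t$ is drawn. Define $v^t$ as in Algorithm~\ref{alg}. Then $v^t\in\V$, and for every fixed $v\in\V$,
\[
\frac1T\sum_{t=1}^T\E\ip{g^t}{v^t-v}\le s'\,\E h_\V(Z)+\frac{RL^2}{s'T}.
\]
\end{lemma}

\begin{proof}
For $1\le t\le T+1$, put $\tau_t=\nu\sqrt{T-t+1}$ and $H_t(y)=\E h_\V(y+\tau_tZ)$. The function $h_\V$ is Lipschitz, and almost everywhere its gradient is the maximizer over $\V$. Hence $v^t=\nabla H_t(y^{t-1})\in\V$. For $t\le T$, Gaussian integration by parts gives
\[
a^\top\nabla^2H_t(y)\,a=\tau_t^{-1}\,\E\big[\ip{\nabla h_\V(y+\tau_tZ)}a\ip Za\big]\le R\|a\|_2^2/\tau_t .
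\]
Since $\tau_t^2=\tau_{t+1}^2+\nu^2$, averaging over $Z^t$ yields
\[
\E_{Z^t}H_{t+1}(y^t)=H_t(y^{t-1}-g^t)\le H_t(y^{t-1})-\ip{g^t}{v^t}+\frac{RL^2}{2\tau_t}.
\]
Sum over $t$ and use $\sum_{t\le T}1/(2\tau_t)\le\sqrt T/\nu=1/s'$ to obtain
\[
\E h_\V(y^T)\le s'T\,\E h_\V(Z)-\sum_t\E\ip{g^t}{v^t}+RL^2/s' .
\]
Finally, $\E h_\V(y^T)\ge\E\ip v{y^T}=-\sum_t\E\ip{g^t}v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $w^*$ minimize $f$. The set $U=\{v:\ip v\cdot\le\|\cdot\|_\star\}$ is compact and convex, with support function $\|\cdot\|_\star$. By the minimax theorem,
\[
\min_{v\in U}h_\K(w^*-w^0-v)=\max_{g\in\K}\big(\ip g{w^*-w^0}-\|g\|_\star\big)\le\bias .
\]
Since $h_\K$ is even, a minimizer $v^*$ belongs to $\V$. Also $h_\K(w^0+v^t-w^t)\le\bias$, because $v^t\in\V$. With $g^t=\nabla f(w^t)\in\K$, convexity gives
\begin{align*}
f(w^t)-f(w^*)&\le\ip{g^t}{w^t-w^0-v^t}+\ip{g^t}{v^t-v^*}+\ip{g^t}{w^0+v^*-w^*}\\
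&\le2\bias+\ip{g^t}{v^t-v^*}.
\end{align*}
Apply Lemma~\ref{lem:regret} with $s'=s$. As $\V\subset U$, we have $s\,\E h_\V(Z)\le\var$, and \eqref{eq:radius} allows $R=\sqrt{\pi/2}\,\var/s$. Since $L^2/s^2=n^2/2$, the last term in the lemma is at most $\var n^2/T$. Jensen's inequality completes the proof of the first claim.

For the second claim, the choice of $\hat g$ gives $\|\hat g-g\|_\star\le2\|sZ\|_\star$. Since $(\hat g-g)/2\in\K$, we get $\|\hat g-g\|_\W\le2\|sZ\|_\star+2\bias$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For nonzero $g\in\K$, let $k_g=\lceil N\|g\|_2/L\rceil\le N$. Let $D_g$ be the dataset in which the first $k_g$ clients have the loss $-(N/k_g)\ip gw$ and the others have zero loss. Let $D_0$ be the all-zero dataset. Each $D_g$ satisfies both assumptions and has $f(w)=-\ip gw$. Writing $Q_g$ for the law of $\M(D_g)$, we therefore have
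\begin{equation}\label{eq:accuracy}
\int\big(h_\W(g)-\ip gw\big)\,dQ_g(w)\le\Er .
\end{equation}
By \eqref{eq:s} and $\rho\le1$, we have $\sqrt\rho\,k_g\le\sqrt2\|g\|_2/s+1$. Lemma~\ref{lem:bs}(iii) then gives
\begin{equation}\label{eq:group}
\max\big\{\KL(Q_g\|Q_0),\ \KL(Q_g\|Q_{-g})\big\}\le\big(\sqrt2\|g\|_2/s+1\big)^2\le4\|g\|_2^2/s^2+2 .
\end{equation}

\begin{lemma}[Two points]\label{lem:two}
Every $g\in\K$ satisfies $\|g\|_\W\le4e^4\Er\,(1+\sqrt2\|g\|_2/s)$.
\end{lemma}

\begin{proof}
Suppose first that $\|g\|_2\le s/\sqrt2$. Then $\KL(Q_g\|Q_{-g})\le4$. The inequality $\int\min(dP,dQ)\ge\frac12e^{-\KL(P\|Q)}$ of \cite[Lemma 2.6]{tsybakov} gives $\int\min(dQ_g,dQ_{-g})\ge e^{-4}/2$. At any $w\in\W$, the excess risks for $g$ and $-g$ are nonnegative and sum to $\|g\|_\W$. By \eqref{eq:accuracy}, $2\Er\ge e^{-4}\|g\|_\W/2$. For larger $g$, apply this bound to $sg/(\sqrt2\|g\|_2)\in\K$.
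\end{proof}

\begin{lemma}[Conditioning on the output]\label{lem:step}
For every $s$-subgaussian $X$ with values in $\K$, there is an $s$-subgaussian $X'$ with values in $\K$ such that
\[
\E h_\W(X)\le\E h_\W(X')+4\Er,\qquad\E\|X'\|_2^2\le\tfrac12\E\|X\|_2^2+4s^2 .
\]
\end{lemma}

\begin{proof}
Given $X$, draw $\hat w$ from $Q_{X/4}$, and put $X'=\E[X\mid\hat w]$. Then $X'\in\K$ because $\K$ is closed and convex, and $X'$ is $s$-subgaussian by Jensen's inequality. By \eqref{eq:accuracy} and $\hat w\in\W$,
\[
\E h_\W(X)\le\E\ip X{\hat w}+4\Er=\E\ip{X'}{\hat w}+4\Er\le\E h_\W(X')+4\Er .
\]

Let $\mu$ be the law of $X$ and $\mu_{\hat w}$ its conditional law given $\hat w$. The Donsker--Varadhan inequality and the subgaussian bound give, for every $v$,
\[
\ip v{X'}\le\KL(\mu_{\hat w}\|\mu)+s^2\|v\|_2^2/2 .
\]
Taking $v=X'/s^2$ and averaging yields $\E\|X'\|_2^2\le2s^2I(X;\hat w)$. By \eqref{eq:group}, the mutual information satisfies
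\[
I(X;\hat w)\le\E\,\KL(Q_{X/4}\|Q_0)\le\frac{\E\|X\|_2^2}{4s^2}+2 .
\]
These two bounds prove the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X_0$ be $s$-subgaussian with values in $\K$. Then $\E\|X_0\|_2^2\le\min\{L^2,ds^2\}\le s^2\min\{n^2,d\}$. Apply Lemma~\ref{lem:step} successively $m=\lceil\log_2(1+\min\{n^2,d\})\rceil$ times. The resulting vector $X_m$ satisfies
\[
\E h_\W(X_0)\le\E h_\W(X_m)+4m\Er,\qquad\E\|X_m\|_2^2\le2^{-m}\E\|X_0\|_2^2+8s^2\le9s^2 .
\]
Since $\E X_m=0$, Lemma~\ref{lem:two} gives
\[
\E h_\W(X_m)=\E\big[h_\W(X_m)-\ip{X_m}{w^0}\big]\le\E\|X_m\|_\W\le4e^4(1+3\sqrt2)\,\Er .
\]
The same argument applies to $-X_0$. Adding the two bounds, and taking the supremum over $X_0$, gives
\[
\Psi\le\big(8m+8e^4(1+3\sqrt2)\big)\Er\le C\log(2+\min\{n,d\})\,\Er .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

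By rescaling the losses, we may assume $s=1$. Then $L^2=n^2/2\ge2\cdot16^J$.

\subsection{Setup}

Put $a_k=2^{J+k}$ for $k\ge1$, and $B_k=\lceil8e^{a_k^2}\rceil$. Consider a rooted tree of depth $J$ in which each node at level $k-1$ has $B_k$ children. Level $k$ has $M_k=B_1\cdots B_k$ nodes, and
\begin{equation}\label{eq:M}
8^k\exp\Big(\sum_{i\le k}a_i^2\Big)\le M_k\le\exp(3a_k^2).
\end{equation}
From now on, ``node'' means a non-root node. The coordinates of $\R^d$ are indexed by the nodes, and $|u|$ is the level of node $u$. For a node $v$, let $\omega_v=\sum_ue_u/a_{|u|}$, where the sum runs over $v$ and its ancestors. Define
\[
\W=\operatorname{conv}\big(\{0\}\cup\{\omega_v:v\text{ a node}\}\big),\qquad
\K=\Big\{g:\sum_{|u|=k}|g_u|\le a_k\text{ for }1\le k\le J\Big\}.
\]
The set $\K$ lies in the ball of radius $L$, because $\sum_{k\le J}a_k^2\le\frac43 16^J$. Every $w\in\W$ satisfies
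\begin{equation}\label{eq:flow}
\|w\|_2\le2^{-J},\qquad w_u\ge0,\qquad\sum_{|u|=k}a_kw_u\le1\quad(1\le k\le J).
\end{equation}
Let $\|g\|_{\rm path}$ be the maximum of $\sum_k|g_{u_k}|/a_k$ over all paths $(u_1,\dots,u_J)$ from level $1$ to a leaf. Then $|\ip gw|\le\|g\|_{\rm path}$ for $w\in\W$, so $\|g\|_\W\le2\|g\|_{\rm path}$. Also $\|g\|_{\rm path}\le J$ on $\K$.

Call a set $S$ of nodes \emph{closed} if it contains the ancestors of its members. Let $\Pi_S$ be the coordinate projection onto $S$. If $S$ is closed, then $\Pi_S\W\subset\W$.

\subsection{Every post-processing scheme has error at least $J-1$}

We use a second-moment argument for a planted path, in the spirit of \cite{maze}. Choose a uniformly random path $(u_1,\dots,u_J)$ and put $g=\sum_ka_ke_{u_k}\in\K$. Give every client the loss $-\ip gw$, whose minimum over $\W$ is $-J$. By sufficiency, we may assume that the output $\hat w$ is a possibly randomized function of $Y=g+Z$. With $F_u=a_{|u|}\hat w_u\in[0,1]$, we have $\ip g{\hat w}=\sum_kF_{u_k}$.

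Fix $k$ and a node $u$ at level $k$. Let $\E_0$ denote expectation when $Y$ is standard Gaussian, and let $\mathcal L_u$ be the density of $Y$ given $u_k=u$ with respect to that law. Then $\E_0\mathcal L_u^2=\E e^{\ip g{g'}}$, where $g,g'$ come from two independent uniform paths through $u$. For $m\ge k$, these paths agree through level $m$ with probability $M_k/M_m$. Splitting by their last common level and using \eqref{eq:M},
\[
\E_0\mathcal L_u^2\le\sum_{m=k}^J\frac{M_k}{M_m}\exp\Big(\sum_{i\le m}a_i^2\Big)\le\frac87\,8^{-k}M_k .
\]
By \eqref{eq:flow}, $\sum_{|u|=k}F_u^2\le1$. The Cauchy--Schwarz inequality therefore gives
\[
\E F_{u_k}=\frac1{M_k}\sum_{|u|=k}\E_0[\mathcal L_uF_u]\le\frac1{M_k}\Big(\sum_{|u|=k}\E_0\mathcal L_u^2\Big)^{1/2}\le\Big(\frac87\,8^{-k}\Big)^{1/2}.
\]
The sum of these bounds over $k\ge1$ is less than $1$. Hence $R^{\rm lin}_\post\ge J-1$. The reductions in the proof of Corollary~\ref{cor:equiv} give the same bound for cvx and est.

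\subsection{Selecting a subtree before adding noise}

\begin{lemma}[Private selection]\label{lem:select}
Let $g$ be a statistic of $\ell_2$-sensitivity at most $2L/N$. Let $r\ge1$ and $\ell=\lceil\log_2(4\sqrt{8r})\rceil$. There is a $\rho/(2r)$-zCDP mechanism that returns a closed set $S$ with $|S|\le J^2$ such that, whenever $g\in\K$,
\[
\E\|g-\Pi_Sg\|_{\rm path}\le\ell+4 .
\]
\end{lemma}

\begin{proof}
For a node $v$, define the score
\[
m_v(g)=\max_{\text{paths through }v}\ \sum_{k=|v|+\ell}^{J}|g_{u_k}|/a_k ,
\]
where an empty sum is zero. Each $m_v$ is a seminorm. The mechanism computes
\[
\tilde m_v=m_v(g)+\sqrt{8r}\,\xi_v/a_{|v|+\ell}
\]
with independent standard Gaussians $\xi_v$. It returns the nodes with $\tilde m_v\ge2$ together with their ancestors. If this set has more than $J^2$ elements, it returns the empty set instead.

\textit{Privacy.} For $\Delta\in\R^d$, let $\Delta^{v,i}$ be the restriction of $\Delta$ to the descendants of $v$ at level $|v|+\ell+i$. Then
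\[
a_{|v|+\ell}\,m_v(\Delta)\le\sum_{i\ge0}2^{-i}\|\Delta^{v,i}\|_2 .
\]
For fixed $i$, these restrictions have disjoint supports as $v$ ranges over all nodes. By Minkowski's inequality, the map $g\mapsto(a_{|v|+\ell}m_v(g))_v$ is $2$-Lipschitz in $\ell_2$. Since $s=1$ means $2L^2/N^2=\rho$, Lemma~\ref{lem:bs}(i) gives the cost $(4L/N)^2/(16r)=\rho/(2r)$.

\textit{Accuracy.} We have $a_{j+\ell}/\sqrt{8r}\ge4a_j$. By \eqref{eq:M}, the event that $|\tilde m_v-m_v(g)|\le1$ for all $v$ fails with probability at most $\sum_j2M_je^{-8a_j^2}\le\sum_j2e^{-5a_j^2}\le1/J$. Suppose that this event holds and that $g\in\K$.

Every node with $\tilde m_v\ge2$ has $m_v(g)\ge1$. So do its ancestors, whose scores are at least as large. On each level the scores sum to at most $\sum_k\sum_{|u|=k}|g_u|/a_k\le J$. Thus at most $J^2$ nodes are selected and the set is not discarded. It contains every node with $m_v(g)\ge3$.

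Take any path that leaves $S$, and let $v$ be its first node outside $S$. The $\ell$ levels starting at $v$ contribute at most $1$ each, and the deeper levels contribute at most $m_v(g)<3$ in total. Hence $\|g-\Pi_Sg\|_{\rm path}\le\ell+3$. On the failure event this quantity is at most $J$, which adds at most $1$ to the expectation.
\end{proof}

\subsection{Estimation and linear losses}

Apply Lemma~\ref{lem:select} to $g=\nabla f$ with $r=1$, so that $\ell=4$. Then release $\hat g=\Pi_S(g+\sqrt2Z)$. Each step costs $\rho/2$. By \eqref{eq:flow} and $|S|\le J^2$,
\[
\E\|\hat g-g\|_\W\le2\cdot8+2\cdot2^{-J}\sqrt2\,J\le18 .
\]
Thus $R^{\rm lin}_\priv\le R^{\rm est}_\priv\le18$.

\subsection{Convex losses}

Start from $S_0=\emptyset$ and run $J$ phases. Phase $i$ has two steps.
\begin{enumerate}
\item Run the recursion of Lemma~\ref{lem:regret} on $\V=\Pi_{S_{i-1}}\W\subset\W$, with $s'=\sqrt{2J}$ and $T=\lceil L^2\rceil$. Call the iterates $w^{i,t}$, and use the gradients $g^{i,t}=\nabla f(w^{i,t})$.
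\item Apply Lemma~\ref{lem:select} with $r=J$ to $\bar g^i=\frac1T\sum_tg^{i,t}$. Let $S_i$ be the union of $S_{i-1}$ and the returned set.
\end{enumerate}
The output $\bar w$ is the average of all $JT$ iterates.

The first step costs $\rho/s'^2=\rho/(2J)$. Given the messages so far, the iterates are fixed, so $\bar g^i$ has sensitivity at most $2L/N$. The second step therefore also costs $\rho/(2J)$, and the algorithm is $\rho$-zCDP.

Let $w^*$ minimize $f$, and write $\Pi_i=\Pi_{S_i}$. Each $S_i$ is closed and has at most $J^3$ nodes. By convexity,
\[
\frac1T\sum_t\big(f(w^{i,t})-f(w^*)\big)\le\frac1T\sum_t\ip{g^{i,t}}{w^{i,t}-\Pi_{i-1}w^*}+\ip{\bar g^i}{\Pi_{i-1}w^*-\Pi_iw^*}+\ip{\bar g^i}{\Pi_iw^*-w^*}.
\]
We bound the three terms in turn.
\begin{itemize}
\item Condition on the earlier phases. The set $\V$ has radius at most $2^{-J}$ and dimension at most $J^3$. By Lemma~\ref{lem:regret}, the first term has expectation at most $\sqrt{2J}\,2^{-J}(J^{3/2}+1)\le2$.
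\item Since $\bar g^i\in\K$, the second term is at most $\sum_{u\in S_i\setminus S_{i-1}}a_{|u|}w^*_u$. By \eqref{eq:flow}, these bounds sum to at most $J$ over all phases.
\item The third term is at most $\|\bar g^i-\Pi_i\bar g^i\|_{\rm path}$. Enlarging the selected set can only decrease this quantity, so its expectation is at most $\ell+4$, where $\ell\le4.5+\frac12\log_2J$.
\end{itemize}
Averaging over the $J$ phases gives $\E f(\bar w)-f(w^*)\le2+1+\ell+4\le12+\log_2J$. \qed

\section{Proof of Corollary~\ref{cor:fourier}}\label{app:fourier}

Every entry of every $\phi_i$ is at most $\sqrt{2/d}$ in absolute value. Hence the numbers $t_x=\|P_ke_x\|_2^2$, for $1\le x\le d$, are at most $2k/d$, and they sum to $k$.

\textit{(a)} Let $1/p+1/q=1$, so that $\|\cdot\|_\W=2\|\cdot\|_q\le2d^{1/2-1/p}\|\cdot\|_2$. Let $k=\lfloor(L/s)^{2/(2\beta+1)}\rfloor$. Then $1\le k\le d$ and $s\sqrt k\le Lk^{-\beta}\lesssim s\sqrt k$. Every $s$-subgaussian $X$ in $\K_\beta$ has $\E\|X\|_2\le s\sqrt k+Lk^{-\beta}$, which gives the upper bound on $\Psi$.

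For the lower bound, take $X=s\sum_{i\le k}\epsilon_i\phi_i$ with independent uniform signs. It is $s$-subgaussian and lies in $\K_\beta$. By Khintchine's inequality,
\[
\E\|X\|_1\ge\frac s{\sqrt2}\sum_x\sqrt{t_x}\ge\frac{s\sqrt{kd}}2 .
\]
Now use $\|X\|_q\ge d^{-1/p}\|X\|_1$.

The eigenvalues of $\mathbf L$ satisfy $\lambda_1=0$ and $\lambda_i\asymp(i/d)^2$ for $i\ge2$. With $\sigma=(d/k)^2$ we get $\sum_i(1+\sigma\lambda_i)^{-2}\lesssim k$. For $g\in\K_\beta$ and $\beta<2$, summing over dyadic blocks of indices gives
\[
\|(\mathbf I-\mathbf A_\sigma^{-1})g\|_2^2\lesssim\sum_{i\ge2}\min\{1,(i/k)^4\}\ip g{\phi_i}^2\lesssim L^2k^{-2\beta}.
\]
By \eqref{eq:ls}, $\bias+\var\lesssim d^{1/2-1/p}s\sqrt k\asymp\Psi$.

\textit{(b)} Now $\|\cdot\|_\W=2\|\cdot\|_\infty$. Let $k=\lfloor(L/s)^{1/\beta}\rfloor$. Then $1\le k\le d$, $s\le Lk^{-\beta}\lesssim s$, and $s\sqrt{k/d}\asymp r$. Choose $x$ with $t_x\ge k/d$. The vector $X=\pm sP_ke_x/\sqrt{t_x}$, with a uniform sign, is $s$-subgaussian and lies in $\K_\beta$. It has $\|X\|_\infty\ge s\sqrt{k/d}$.

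Conversely, let $X$ be $s$-subgaussian in $\K_\beta$. Each coordinate of $P_kX$ is $s\sqrt{2k/d}$-subgaussian, so $\E\|P_kX\|_\infty\le2s\sqrt{k\log(2d)/d}$. Applying the Cauchy--Schwarz inequality on each block of indices $(2^ik,2^{i+1}k]$, and using $\beta>1/2$,
\[
\|X-P_kX\|_\infty\le\sum_{i\ge0}\sqrt{2^{i+1}k/d}\;L(2^ik)^{-\beta}\lesssim s\sqrt{k/d}.
\]
This gives the upper bound. \qed

\end{document}
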